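# Restless Bandits with Self-Constrained Arms: Lock-In by Sources That Choose Their Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent collects information from $N$ sources whose quality is hidden and Markovian, and it can contact $M$ of them per slot. In the constrained-arm model of Mehta, Meshram, Kaza and Merchant, the probability that a source is available depends on whether it was just contacted, and contacting an unavailable source costs extra. We ask what happens when each source chooses these probabilities so as to be contacted as often as possible. We answer this for identical sources under the average reward criterion. Under Whittle's relaxed budget there is a critical value of $M/N$. Below it, the agent keeps at least half of the optimal reward in every pure equilibrium. Above it, the sources can lock the agent in. If the extra cost is large, the agent then earns only what uniform random choice earns from always available sources, so a larger budget can yield much less information. Under the exact budget, we give an explicit condition under which lock-in is the unique equilibrium against Whittle's index policy. The myopic policy can resist lock-in and earn almost $N$ times as much.

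## I. Introduction

Consider a journalist who relies on $N$ sources and has time for $M$ of them each day. Each source passes through spells in which it has relevant information and spells in which it has none. The journalist would like to stay with a source during a good spell, leave when the spell ends, and check back later.

The sources want attention, and they decide how easy they are to reach. A source can answer readily if it was called yesterday and be hard to reach otherwise. This makes leaving expensive, so the journalist may stay through bad spells. It also makes the source less useful, so the journalist may turn to its rivals. Which effect wins when all sources reason in this way, and how much information does the journalist still get?

The journalist's own problem is a restless multi-armed bandit [3]. We use the model of [1], in which each source is a hidden two-state arm. It is available with probability $\theta^1$ after a slot in which it was contacted, and with probability $\theta^0$ otherwise. That paper describes the sources as self-interested and plots the fraction of slots in which each is chosen, but it takes $(\theta^0,\theta^1)$ as given. We let each source choose this pair to maximize its choice fraction.

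Earlier work falls into two groups. In the first, the arms are not strategic. Availability constraints for observable arms were studied in [4]. Threshold and indexability results for hidden constrained arms appear in [1] and, when unavailable arms cannot be played, in [2]. We do not use those results. For always available arms, the single-arm problem was solved in [5], [6]. For identical positively correlated arms of that kind, the index policy coincides with the myopic policy and is optimal [5], [7], [8].

In the second group, arms act strategically. They set prices [9], withhold rewards [10], inflate rewards [11] or misreport features [12]. The closest negative result is that of Braverman et al. [10], who construct a collusive approximate equilibrium that leaves a no-regret learner with almost nothing. They point out that their result says nothing about the other equilibria. The idea of holding a customer by making a return costly comes from the economics of switching costs and search deterrence [13], [14]. Persson [15] shows that competition for attention can reduce knowledge by a different route, information overload. We know of no earlier analysis of restless arms that choose their availability.

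In this paper the agent knows all parameters, and the sources cannot alter the quality of their information. We obtain three results.

1. We find the exact price of attention up to which a source can make the agent stay after seeing irrelevant information (Theorem 1).
2. Under the relaxed budget, this price yields a critical budget for every value of the extra cost (Theorem 2). In an example with 100 sources, raising $M$ from 15 to 16 lowers the equilibrium reward from more than $8.3$ to $1.6$.
3. Under the exact budget, for persistent and rarely relevant sources with a large extra cost, lock-in is the only equilibrium against the index policy (Theorem 3). The myopic policy can do almost $N$ times better (Theorem 4 and Corollary 2). This reverses the ranking observed in [1] for non-strategic sources.

We begin with the model.

## II. Preliminaries and Model Description

The quality $X_n(t)\in\{0,1\}$ of source $n$ is a stationary Markov chain, independent across sources. It moves from $1$ to $1$ with probability $p$ and from $0$ to $1$ with probability $q$, where $0<q<p<1$. In the notation of [1], $p=1-\mu_1$ and $q=1-\mu_0$. Put
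$$\lambda=p-q,\qquad \xi=\frac{q}{1-\lambda},\qquad \mu=1-p=(1-\xi)(1-\lambda).$$
Thus $\xi$ is the stationary probability that a source is relevant.

Let $A_n(t)=1$ if source $n$ is contacted in slot $t$, and $A_n(t)=0$ otherwise, with $A_n(0)=0$. Each source has a *rule* $\theta_n=(\theta_n^0,\theta_n^1)\in[0,1]^2$. Its availability is
$$Y_n(t)=\mathbf 1\{U_n(t)<\theta_n^{A_n(t-1)}\},$$
where the $U_n(t)$ are independent uniform variables, independent of the qualities. Two rules have names: the *open rule* $\mathsf o=(1,1)$ and the *lock-in rule* $\ell=(0,1)$.

The agent sees the availabilities before acting. A contact reveals $X_n(t)$, and we call it a *success* if $X_n(t)=1$ and a *failure* otherwise. It pays
$$\bigl(1-c(1-Y_n(t))\bigr)X_n(t),\qquad c>0.$$
This is the reward of [1] with $r_1=1$ and $\eta_1=1-c$. When $c>1$, reaching an unavailable source costs more than its information is worth. A large $c$ plays the role of the prohibition in [2].

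We write beliefs as probabilities of state $1$. The belief $k$ slots after a failure, respectively a success, is
$$x(k)=\xi(1-\lambda^k),\qquad \hat x(k)=x(k)+\lambda^k .$$
In general, a belief $\omega$ becomes $x(k)+\lambda^k\omega$ after $k$ slots without observation. The state of a source is the pair $(\omega,y)$ of belief and availability.

**Definition 1 (Availability game).** The sources choose their rules simultaneously and keep them. The agent learns the rules and applies its policy. The payoff of source $n$ is its *choice fraction*
$$a_n=\liminf_{H\to\infty}\frac1H\sum_{t=1}^H \mathrm E A_n(t).$$
An equilibrium is a pure or mixed Nash equilibrium of this game.

Since choice fractions are long-run quantities, we evaluate the agent by its average reward per slot, in place of the discounted reward of [1]. Let $1\le M<N$ and $m=M/N$. With open sources, the uniform random policy earns $M\xi$.

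## III. A Single-Armed Bandit Problem

Fix one source with rule $\theta$ and charge a price $w$ per contact. This is equivalent to a subsidy $w$ for not playing. Let $g_\theta(w)\ge0$ be the optimal average net reward. It is convex in $w$, has slope $-1$ for $w<-c$, and vanishes for $w\ge1$. Write
$$I_\theta(w)=[a_\theta^-(w),a_\theta^+(w)]=-\partial g_\theta(w).$$
This is the interval of optimal choice fractions at price $w$. If $v<w$, every point of $I_\theta(v)$ is at least every point of $I_\theta(w)$. Also $a^-_\theta(w)=\lim_{v\downarrow w}a^+_\theta(v)$.

By duality, the best average reward at choice fraction $a$ is the concave function
$$R_\theta(a)=\min_w\{g_\theta(w)+wa\}.$$
The minimum is attained at $w$ exactly when $a\in I_\theta(w)$. We write $S=R_{\mathsf o}$.

### A. Structural Results

Until the next contact, the availabilities $Y_1,Y_2,\dots$ that follow a contact are independent. The first has mean $\theta^1$ and the others have mean $\theta^0$. For $g\ge0$ define
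$$F(b,g)=\sup_T \mathrm E\bigl[(b-c(1-Y_T))\,x(T)-w-gT\bigr],\tag{1}$$
where $T\ge1$ ranges over stopping times with finite mean. Define $\hat F(b,g)$ in the same way with $\hat x$ in place of $x$.

**Lemma 1.**

1. If $g\ge0$, $F(b,g)\le0$ and $\hat F(b,g)\le b-1$, then $g_\theta(w)\le g$. If stopping times $T,\hat T$ attain $0$ and $b-1$, then waiting $T$ after each failure and $\hat T$ after each success earns exactly $g$.
2. If $g=g_\theta(w)>0$, there is a unique $b$ with $F(b,g)=0$ and $\hat F(b,g)=b-1$. Each supremum is attained by stopping the first time that stopping is optimal.
3. $g_\theta(w)$ is continuous in $(\theta,w)$, and $R_\theta\le S$.

*Proof.* 1) Assign potential $0$ after a failure and $b-1$ after a success. The expectation in (1) is the net reward of the next contact, less $g$ per slot, plus the new potential. By hypothesis it is at most the old potential, and the same holds for $\hat F$. Over a horizon $H$, add a contact in slot $H+1$ and sum over the intervals between contacts. The expected net reward is at most $gH+O(1)$. In the case of equality, the renewal-reward theorem gives average $g$.

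2) The map $b\mapsto1+\hat F(b,g)$ is an increasing contraction with modulus $p$. Both $F$ and $\hat F$ are finite suprema of affine functions of $g\in[0,\infty)$, so they are continuous in $g$. Hence the fixed point $b(g)$ is continuous and nonincreasing, and $F(b(g),g)$ decreases continuously to $-\infty$. Its value at $g=0$ is positive, since otherwise part 1 would give $g_\theta(w)=0$. So it has a root $g>0$.

At this root, both stopping problems have bounded rewards and a positive cost per step. In such a problem the first time at which stopping is optimal is an optimal stopping time with finite mean [16]. Part 1 now gives $g=g_\theta(w)$.

3) An agent facing $\theta$ can simulate availabilities with rule $\theta'$ that differ from the true ones with probability at most $\|\theta-\theta'\|_\infty$ in each slot. It can then follow any policy designed for $\theta'$. Hence $|g_\theta(w)-g_{\theta'}(w)|\le c\|\theta-\theta'\|_\infty$, and $g_\theta$ is 1-Lipschitz in $w$. For $\theta=\mathsf o$ the simulation loses nothing, so $g_{\theta'}\le g_{\mathsf o}$. ∎

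Extend $x(\tau)$ to real $\tau\ge1$ and define
$$\Delta(\tau)=x(\tau+1)-x(\tau),\qquad \varphi(\tau)=x(\tau)-\tau\Delta(\tau),$$
$$\alpha(\tau)=\frac{\mu+x(\tau)}{\mu\tau+x(\tau)},\qquad B(\tau)=\frac{x(\tau)}{\mu\tau+x(\tau)},\qquad W(\tau)=\frac{\varphi(\tau)}{\mu+\Delta(\tau)+\varphi(\tau)} .$$
The relation $\varphi+\tau\Delta=x$ gives
$$B=W\cdot(\alpha+\Delta/\varphi).\tag{2}$$

Consider a policy $(T,\hat T)$ with $\mathrm ET=\tau$. The mean number of successes between two failures is $s=\mathrm Ex(T)/(1-\mathrm E\hat x(\hat T))$. Since $x$ is concave and $\hat x\le p$, we have $s\le x(\tau)/\mu$. The choice fraction of the policy therefore satisfies
$$\frac{1+s}{\tau+s\,\mathrm E\hat T}\le\frac{1+s}{\tau+s}\le\alpha(\tau).\tag{3}$$

Part 2 of the next lemma is the known solution for an always available arm [5], [6]. We include the short verification.

**Lemma 2.**

1. $\varphi$ is positive and increasing. $\alpha$ decreases strictly from $1$ to $0$. $W$ increases strictly from $q$ to $\xi/(\mu+\xi)>\xi$.
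2. For integers $L\ge1$, $[\alpha(L+1),\alpha(L)]\subseteq I_{\mathsf o}(W(L))$.
3. $S(\alpha(\tau))\le B(\tau)$ for all real $\tau\ge1$.
4. $W(L)/W(L+1)\ge L/(L+2)$ for integers $L\ge1$.
5. $\alpha(\tau)\le\xi+1/\tau$, and $W^{-1}(\xi)\ge(1-\lambda)^{-1/2}$.

*Proof.* 1) The function $\varphi(\tau)=\xi[1-\lambda^\tau(1+\tau(1-\lambda))]$ vanishes at $0$. Its derivative is positive because $\ln(1/\lambda)>1-\lambda$. The remaining claims follow from
$$\frac1W=1+\frac{\mu+\Delta}{\varphi},\qquad \frac1\alpha=1+\mu\cdot\frac{\tau-1}{\tau}\cdot\frac{\tau}{\mu+x}.$$

2) Take $b=1/(\mu+\Delta(L)+\varphi(L))$, $g=b\Delta(L)$ and $w=b\varphi(L)=W(L)$. Then $bp-w-g=b-1$. For integers $k\ge1$,
$$bx(k)-w-gk=b\,[x(k)-x(L)-(k-L)\Delta(L)]\le0,$$
with equality at $k=L$ and $k=L+1$. By Lemma 1, it is optimal to take $\hat T=1$ and to randomize $T$ between $L$ and $L+1$ in any proportion.

3) One of these randomized policies attains $S(\alpha(\tau))$. By (3), its mean wait is at most $\tau$. Its reward per contact is therefore $s/(1+s)\le x(\tau)/(\mu+x(\tau))$. Multiply by $\alpha(\tau)$.

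4) We have $\varphi(L)=\xi(1-\lambda)^2\sum_{j=1}^Lj\lambda^{j-1}$, so $\varphi(L+1)/\varphi(L)\le1+2/L$. From $L$ to $L+1$, the denominator of $W$ grows by $L(\Delta(L)-\Delta(L+1))\ge0$.

5) Bernoulli's inequality gives $\lambda^\tau\ge1-\tau(1-\lambda)$. Hence $x(\tau)\le q\tau$, so $B\le\xi$ and $\alpha\le B+1/\tau\le\xi+1/\tau$. It also gives $\varphi(\tau)\le\xi\tau^2(1-\lambda)^2$. On the other hand, $W(\tau)=\xi$ forces $\varphi(\tau)\ge\xi\mu/(1-\xi)=\xi(1-\lambda)$. ∎

### B. The Lock-In Price

**Definition 2.** The *lock-in price* is
$$w_c=\xi-\sup_{k\ge2}\frac{(x(k)-q)/(1-\lambda)-c\,x(k)}{k-1},\tag{4}$$
where $k$ ranges over the integers.

The terms in the supremum tend to $0$. Each is less than $\xi\lambda=\xi-q$, because
$$x(k)-q\le(k-1)q\lambda.\tag{5}$$
Thus $q<w_c\le\xi$. Since $(x(k)-q)/x(k)$ increases to $\lambda$,
$$w_c=\xi\iff c\ge\frac{\lambda}{1-\lambda}.$$
Put $\tau_c=W^{-1}(w_c)>1$ and $\bar m=\alpha(\max\{2,\tau_c\})$.

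The following dichotomy holds for every rule and is our main tool.

**Lemma 3.** Let $w>0$ and $g=g_\theta(w)>0$. Let $b$ and the wait $T$ after a failure be as in Lemma 1(2), and put $\tau=\mathrm ET$. Then
$$0<b\le(1-w-g)/\mu,\tag{6}$$
and one of the following holds.

- (i) $0\le\xi-w-g\le(w_c-w)/(1-\lambda)$.
- (ii) $T\ge2$, $\;g\ge w\Delta(\tau)/\varphi(\tau)$, and $W(\tau)\ge w$.

*Proof.* Optimality of $T$ gives
$$\mathrm E[(b-c(1-Y_T))x(T)]=w+g\tau,\tag{7}$$
so $b>0$. Then $b-1=\hat F(b,g)\le bp-w-g$, which is (6). Put $u=w+g$. Let $C$ be the supremum in (1) restricted to $T\ge2$. Then
$$0=\theta^1\max\{bq-u,\,C\}+(1-\theta^1)\max\{(b-c)q-u,\,C\}.$$

*Case $bq-u\ge C$.* Here the agent is willing to contact an available source right after a failure. The last display gives $b\ge u/q$. With (6), this gives $u\le q/(\mu+q)=\xi$.

For every $k\ge2$, we have $bq-u\ge C\ge(b-c)x(k)-w-gk$. Hence
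$$g\ge\frac{(u/q)(x(k)-q)-c\,x(k)}{k-1}.$$
By (5), replacing $u$ by $\xi$ raises the right side by at most $\lambda(\xi-u)$. Taking the supremum over $k$ gives $g\ge\xi-w_c-\lambda(\xi-u)$. Since $g=u-w$, this reads $(1-\lambda)(\xi-u)\le w_c-w$. So (i) holds.

*Case $bq-u<C$.* Now $T\ge2$, and $T$ depends only on the i.i.d. variables $Y_2,Y_3,\dots$. Apply the same stopping rule to $Y_3,Y_4,\dots$. The resulting time and availability have the joint law of $(T+1,Y_T)$, and their value in (1) is at most $0$. Subtracting (7),
$$g\ge b\,\mathrm E\Delta(T)-c\,\mathrm E[(1-Y_T)\Delta(T)].\tag{8}$$

Let $\delta=\Delta(\tau)/x(\tau)$. Since $\Delta$ is convex and $x$ is concave, $\mathrm E\Delta(T)\ge\delta\,\mathrm Ex(T)$.

If stopping is optimal at time $k$ when the source is unavailable, it is also optimal when the source is available, and then $T\le k$ surely. So $T\ge\tau$ on the event $Y_T=0$. As $\Delta/x$ is decreasing, $\Delta(T)\le\delta\,x(T)$ on that event.

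Substituting both bounds in (8) and using (7) gives $g\ge\delta(w+g\tau)$. Equivalently, $g\ge w\Delta(\tau)/\varphi(\tau)$.

Finally, (6) and (7) give $\mu(w+g\tau)\le(1-w-g)x(\tau)$, which rearranges to $w\alpha(\tau)+g\le B(\tau)$. Hence $w(\alpha+\Delta/\varphi)\le B$ at $\tau$, and (2) gives $w\le W(\tau)$. ∎

**Theorem 1.**

1. For $w\le w_c$, it is optimal to contact a source with rule $\ell$ in every slot. Thus $g_\ell(w)=\xi-w$ and $a^+_\ell(w)=1$.
2. Let $w>w_c$, let $\theta$ be any rule, and let $a=\alpha(\tau)\in I_\theta(w)$. Then $\tau\ge2$, $W(\tau)\ge w$, and
$$R_\theta(a)\ge\frac{w}{W(\tau)}\,S(a).$$
3. If $a_\theta^+(w_c)>\bar m$, then $g_\theta(w_c)=\xi-w_c$.

*Proof.* 1) Take $b=1/(1-\lambda)$ and $g=\xi-w$. In $\hat F$, stopping at once is best and gives $bp-\xi=b-1$. In $F$, stopping at once gives $bq-\xi=0$. Stopping at $k\ge2$ gives $b(x(k)-q)-cx(k)-g(k-1)$, which is at most $0$ by (4). Apply Lemma 1(1).

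2) Let $w_c<v<w$. Since $a>0$, we have $g_\theta(v)>0$. The optimal policy at price $v$ has choice fraction at least $a$, so by (3) its mean wait is at most $\tau$. Case (i) of Lemma 3 is impossible because $v>w_c$. Case (ii) and Lemma 2(1) give
$$\tau\ge2,\qquad W(\tau)\ge v,\qquad g_\theta(v)\ge v\Delta(\tau)/\varphi(\tau).$$
Let $v\uparrow w$. By (2) and Lemma 2(3),
$$R_\theta(a)=g_\theta(w)+wa\ge\frac{w}{W(\tau)}B(\tau)\ge\frac{w}{W(\tau)}S(a).$$

3) Write $a_\theta^+(w_c)=\alpha(\tau)$, so that $\tau<\max\{2,\tau_c\}$. Suppose case (ii) held at prices $v<w_c$ arbitrarily close to $w_c$. The argument of part 2 would then give $\tau\ge2$ and $W(\tau)\ge w_c$, a contradiction. So case (i) holds for all $v$ just below $w_c$. Let $v\uparrow w_c$. ∎

**Remark 1.** Above $w_c$, no rule obtains a choice fraction greater than $\alpha(W^{-1}(w))$, while the open rule obtains $\alpha(\lceil W^{-1}(w)\rceil)$. So manipulation is worth less than one slot of waiting there. At $w_c$, the best attainable choice fraction jumps to $1$.

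## IV. The Multi-Armed Game

### A. The Relaxed Budget

In Whittle's relaxation [3], the agent makes $M$ contacts per slot on average. It maximizes $\sum_nR_{\theta_n}(a_n)$ subject to $\sum_na_n=M$. A feasible allocation is optimal exactly when there is a *clearing price* $w$ with $a_n\in I_{\theta_n}(w)$ for all $n$. Among optimal allocations, the agent takes the most even one, which minimizes $\sum_na_n^2$. By Lemma 1(3) and concavity, its reward is at most $NS(m)$, the value with open sources.

Define the *critical budget*
$$m^*=\sup\{a_\theta^+(w):\ \theta\in[0,1]^2,\ w>w_c\}.$$
Lemma 2(2) and Theorem 1(2) locate it within one slot of waiting:
$$\alpha(\lfloor\tau_c\rfloor+1)\le m^*\le\bar m=\alpha(\max\{2,\tau_c\}).\tag{9}$$

**Lemma 4.** Let $v$ be a price.

1. Suppose $a^-_{\theta'}(v)\le m$ for every rule $\theta'$, and source $n$ uses a rule with $a^+_{\theta_n}(v)\ge m$. Then $a_n\ge m$. If moreover $a^+_{\theta_n}(v)>m$ and $a^+_{\theta_k}(v)<m$ for some $k$, then $a_n>m$.
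2. Suppose $a^+_\theta(v)>m$ for some rule $\theta$. In a pure equilibrium with all choice fractions equal to $m$, every source $k$ has $m\in I_{\theta_k}(w)$ for some $w\ge v$.

*Proof.* 1) Suppose either conclusion fails. Then $a_n\le m$ and $a_n<a^+_{\theta_n}(v)$, so a clearing price $w$ satisfies $w\ge v$. Source $n$ or source $k$ gets less than $m$, so some source $j$ gets more than $m$. Since $a^-_{\theta_j}(v)\le m$, this forces $w=v$. Moving a small amount from $a_j$ to $a_n$ keeps the allocation optimal and makes it more even, a contradiction.

2) It suffices to show $a^+_{\theta_k}(v)\ge m$. If this fails, the equilibrium clearing price is below $v$. Let a source $n\ne k$ switch to $\theta$. If the new clearing price is below $v$, source $n$ gets more than $m$. Otherwise every other source gets at most $m$ and source $k$ gets less, so again source $n$ gets more than $m$. This contradicts equilibrium. ∎

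**Theorem 2.** Under the relaxed budget, the following hold for every $c>0$.

1. A symmetric pure equilibrium exists. In every equilibrium, each source has payoff $m$.
2. Let $m<m^*$, and let $L\ge2$ be the integer with $\alpha(L+1)\le m<\alpha(L)$. In every pure equilibrium the agent earns at least
$$\frac{W(L)}{W(L+1)}\,NS(m)\ \ge\ \frac{L}{L+2}\,NS(m).$$
3. If $m\ge m^*$, then $(\ell,\dots,\ell)$ is an equilibrium, and in it the agent earns $N\xi-(N-M)w_c$. If $m>\bar m$, the agent earns this amount in every pure or mixed equilibrium. For $c\ge\lambda/(1-\lambda)$, the amount is $M\xi$.

*Proof.* 1) By Lemma 1(3), the function
$$a^+_\theta(w)=\inf_{h>0}\frac{g_\theta(w-h)-g_\theta(w)}{h}$$
is upper semicontinuous in $(\theta,w)$. So among the pairs with $a^+_\theta(w)\ge m$ there is one, $(\theta^*,v)$, with the largest price. By maximality, $a^-_\theta(v)\le m$ for all $\theta$. By Lemma 4(1), the rule $\theta^*$ guarantees $m$ against any rules of the others. The payoffs sum to $Nm$, and both claims follow.

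2) Since $m<m^*$, some rule has $a^+_\theta(v')>m$ at a price $v'>w_c$. Also $a^+_{\mathsf o}(W(L))\ge\alpha(L)>m$. Apply Lemma 4(2) with $v=\max\{v',W(L)\}$. Each source has $m\in I_{\theta_k}(w)$ for some $w\ge v$. Now apply Theorem 1(2), with $\tau\le L+1$, and Lemma 2(4).

3) Every rule has $a^-_\theta(w_c)\le m^*\le m$, and $a^+_\ell(w_c)=1$. By Lemma 4(1), the rule $\ell$ guarantees $m$, so $(\ell,\dots,\ell)$ is an equilibrium. Since $m\in I_\ell(w_c)$, the reward per source is $\xi-w_c+w_cm$.

Now let $m>\bar m$ and take any equilibrium. Suppose some source $k$ has $a^+_{\theta_k}(w_c)<m$ with positive probability. By Lemma 4(1), another source could then get more than $m$ in expectation by using $\ell$, which contradicts part 1. Hence, almost surely, $m\in I_{\theta_k}(w_c)$ for every $k$, and the even allocation is optimal. Theorem 1(3) gives $R_{\theta_k}(m)=\xi-w_c+w_cm$. ∎

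**Corollary 1.** Fix $\xi$, $M$ and $N$, and let $\lambda\to1$ with $c\ge\lambda/(1-\lambda)$. If $m<\xi$, the reward per contact tends to $1$, uniformly over pure equilibria. If $m>\xi$, it eventually equals $\xi$ in every equilibrium.

*Proof.* Here $w_c=\xi$, so Lemma 2(5) gives $\bar m\le\xi+\sqrt{1-\lambda}$. The second claim follows from Theorem 2(3).

For the first, take $L=\lceil\sigma/(1-\lambda)\rceil$ with $\sigma>0$ fixed. Then
$$\alpha(L)\to\frac{\xi(1-e^{-\sigma})}{(1-\xi)\sigma+\xi(1-e^{-\sigma})},$$
which exceeds $m$ when $\sigma$ is small. Also $\varphi(L)\to\xi(1-(1+\sigma)e^{-\sigma})>0$ and $\mu+\Delta(L)\to0$, so $W(L)\to1$. By Lemmas 2(2) and 4(2), every source yields $R_{\theta_k}(m)\ge W(L)\,m$. ∎

**Remark 2.** The agent allocates attention by marginal value, so the sources compete on marginal value and ignore total value. For $c\ge\lambda/(1-\lambda)$, the rule $\ell$ makes every unit of attention worth exactly $\xi$. It wins once the budget is so large that the last unit is worth less than $\xi$ under the other rules.

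### B. Whittle's Index Policy

We now require exactly $M$ contacts in every slot. Consider one source at price $w$. If $g=g_\theta(w)>0$, take $b$ from Lemma 1(2). In state $(\omega,y)$, contacting then has value $(b-c(1-y))\omega-w$, and waiting has value
$$Q(\omega)=\sup_T\mathrm E\bigl[(b-c(1-Y_T))(x(T)+\lambda^T\omega)-w-gT\bigr],\tag{10}$$
where all $Y_k$ now have mean $\theta^0$. If $g_\theta(w)=0$, the two actions are compared by optimal expected total net reward.

**Definition 3.** The *index* of a state is the infimum of the prices at which waiting is optimal in that state. The *index policy* contacts $M$ sources with the largest indices. Ties are broken in any way that treats the sources symmetrically.

This is the average reward form of the index in [1]. It is defined whether or not the arm is indexable.

**Lemma 5.** Let $c\ge1/(1-\lambda)$ and $\rho=\xi+\sqrt{1-\lambda}$. Under the index policy, for any profile of rules, the following hold.

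1. A source with rule $\ell$ always has index at least $\xi$.
2. For a source with any other rule, the contacts made while its index is at least $\xi$ have long-run expected frequency at most $\rho$.

*Proof.* We first record a verification. Let $w<p$ and $b=(1-\theta^1w)/(1-\theta^1p)$, so that $b=1+\theta^1(bp-w)$. Suppose that
$$(b-c(1-y))\,\omega\le w\quad\text{in every possible state }(\omega,y)\ne(p,1).\tag{11}$$
Consider the function equal to $bp-w>0$ at $(p,1)$ and to $0$ elsewhere. It is nonnegative, solves the total reward optimality equation, and is attained by contacting only at $(p,1)$. So $g_\theta(w)=0$, contacting is strictly optimal at $(p,1)$, and waiting is optimal elsewhere.

For every rule, (11) holds when $w$ is just below $p$. Indeed, $b$ is then close to $1$, and all beliefs other than $p$ are at most $\hat x(2)<p$. So every state other than $(p,1)$ has index below $p$.

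1) For $w<\xi$, Theorem 1(1) and its proof give $g=\xi-w>0$ and $b=1/(1-\lambda)\le c$. All $Y_k$ in (10) are $0$. So contacting is strictly optimal when $y=1$. It is also strictly optimal when $y=0$ and $\omega\le\xi$, because waiting cannot lower such a belief. These states therefore have index at least $\xi$.

For $\xi\le w<p$, we have $b\le1/(1-\lambda)$ in (11). The only possible available states are $(p,1)$ and $(q,1)$, so (11) holds. Thus $(p,1)$ has index at least $p$. At most $M$ sources are in state $(p,1)$, so the source is contacted again after every success. Its belief is therefore at most $\xi$ whenever it is unavailable.

2) Contacts whose preceding contact was a success have frequency at most $\xi$, since successes do. It remains to count contacts with index at least $\xi$ whose preceding contact was a failure.

Suppose $\theta^0=0$ and $\theta^1<1$. At $w=\xi$ we have $b<1/(1-\lambda)$, so $bq<\xi$ and $b<c$. Hence (11) holds for $w$ just below $\xi$, and there are no such contacts.

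Suppose $\theta^0>0$. Consider the policy that contacts at the first available slot after a success, and at the first available slot beyond a long delay after a failure. It has $\mathrm E\hat x(\hat T)>\xi$, while $\mathrm Ex(T)$ is as close to $\xi$ as we wish. So its reward per contact, $s/(1+s)$, can be made greater than $\xi$, and $g_\theta(\xi)>0$.

Take $w$ just below $\xi$, so that $w+g_\theta(w)>\xi$. Case (ii) of Lemma 3 then holds, and (6) gives $b<1/(1-\lambda)\le c$. Using the optimal $T\ge2$ of that lemma in (10), together with (7),
$$Q(\omega)\ge\omega\,\mathrm E[(b-c(1-Y_T))\lambda^T]\ge(b-c)\omega .$$
So waiting is strictly optimal whenever $y=0$. By (10), $Q(\omega)-b\omega$ is decreasing in $\omega$. Hence, for some $L\ge2$, contacting is optimal at $(x(k),y)$ exactly when $y=1$ and $k\ge L$. Consequently
$$L-1+1/\theta^0=\mathrm ET\ge W^{-1}(w).$$

A state $(x(k),y)$ with index at least $\xi$ must have $y=1$ and $k\ge L$. The contacts we are counting are thus at least $L$ slots apart, and they occur in slots with $U_n(t)<\theta^0$. Selecting such slots greedily maximizes their number up to any horizon, and it gives frequency $1/(L-1+1/\theta^0)$. Let $w\uparrow\xi$ and use Lemma 2(5). The frequency is at most $\sqrt{1-\lambda}$. ∎

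**Theorem 3.** Suppose the agent uses the index policy, and
$$c\ge\frac1{1-\lambda},\qquad \xi+\sqrt{1-\lambda}<\frac{M(N-M)}{N(N-1)}.\tag{12}$$
Then $(\ell,\dots,\ell)$ is the unique equilibrium, pure or mixed. Against this profile no policy earns more than $M\xi$.

*Proof.* Suppose $K$ sources use $\ell$, where $1\le K<N$. Let $Z(t)\le M$ count the other sources that are contacted in slot $t$ while their index is at least $\xi$. By Lemma 5(1), the $K$ sources together receive at least $\min\{K,M-Z(t)\}$ contacts in that slot. By symmetry they have equal payoffs. By Lemma 5(2), the long-run mean of $Z(t)$ is at most $(N-K)\rho$.

If $K\ge M$, each of them gets at least $(M-(N-K)\rho)/K$. This exceeds $m$, because (12) implies $\rho<m$.

If $K<M$, then $\min\{K,M-Z\}\ge K(1-Z/M)$. Each of them gets at least $1-(N-1)\rho/M$, which exceeds $m$ by (12).

If all $N$ sources use $\ell$, each gets $m$. So $\ell$ guarantees $m$, and it gives strictly more unless all the others also use $\ell$. The payoffs sum to at most $Nm$. Hence $(\ell,\dots,\ell)$ is an equilibrium, and every equilibrium gives each source exactly $m$. If some source used a rule other than $\ell$ with positive probability, another source could get more than $m$ by using $\ell$. This proves uniqueness.

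Finally, $g_\ell(\xi)=0$ by Theorem 1(1). Any multi-source policy acts on each source as a randomized single-source policy. So the total average reward, net of a price $\xi$ for each of the $M$ contacts, is at most $0$. ∎

### C. The Myopic Policy

The myopic policy contacts the sources with the largest expected immediate rewards. It never looks at the rules, so it does not respond to a threat of future unavailability. A source might still gain by being absent at convenient times. We rule this out for rarely relevant sources. Ties are broken by a uniformly random initial order.

**Theorem 4.** Let $M=1$. For every $N$ and $p$ there is $q_0>0$ such that, for all $q<q_0$ and all $c>0$, the profile $(\mathsf o,\dots,\mathsf o)$ is an equilibrium under the myopic policy. In it the agent earns at least $x(N)/(\mu+x(N))$.

*Proof.* We use the round-robin description of the myopic policy [7]. List the sources by decreasing belief. A contacted source moves to the front after a success and to the back after a failure. With open sources the head of the list is always contacted.

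If source 1 alone deviates, only one thing changes. When it is at the head and unavailable, the second source may be contacted in its place. This amounts to swapping the first two entries and then contacting the head.

Consider the finite Markov chain without swaps. Its state consists of the position $i$ of source 1 and the qualities in list order. Its transition matrix $P_q$ is continuous in $q$. It has a single closed class for every $q\ge0$, and at $q=0$ this class consists of the states in which all qualities are $0$. By symmetry, source 1 is at the head a fraction $1/N$ of the time. Therefore the equation
$$h+1/N=\mathbf 1\{i=1\}+P_qh$$
has a solution $h_q$ that is unique once its value at one state is fixed, and this solution is continuous in $q$ at $0$.

Substitution shows that, up to a constant,
$$h_0=-\frac iN+\Bigl(1-\frac1N\Bigr)s_1-\frac1N\,s_{-1},$$
where $s_1$ and $s_{-1}$ are the expected numbers of remaining successes of source 1 and of the other sources. Write $h_q(i;\omega_1,\dots,\omega_N)$ for the mean of $h_q$ under independent qualities with the given beliefs. Then, for every $\omega\in[0,1]$,
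$$h_0(1;\omega,0,\dots,0)-h_0(2;0,\omega,0,\dots,0)=\frac1N+\Bigl(1-\frac1N\Bigr)\frac{\omega-p\omega}{1-p}\ge\frac1N.\tag{13}$$

An open source that succeeds is contacted until it fails. So whenever source 1 is at the head, all other beliefs are at most $\xi$. Since $\xi\to0$ as $q\to0$, (13) and continuity show that for small $q$ every swap lowers $h_q$.

Let $h(t)$ be the value of $h_q$ at the current position and beliefs. Under any deviation,
$$\mathrm E[A_1(t)+h(t+1)]\le\mathrm Eh(t)+1/N .$$
Summing over $t$ gives $a_1\le1/N$, which is the payoff without deviation.

With open sources, every visit to a source starts at a belief of at least $x(N)$. It contains one failure and, on average, at least $x(N)/\mu$ successes. This gives the reward bound. ∎

**Corollary 2.** Let $M=1$, $N\ge2$ and $\varepsilon>0$. There are $p,q,c$ for which the index policy earns at most $\xi$ in its unique equilibrium, while the myopic policy earns at least $(N-\varepsilon)\xi$ in an equilibrium.

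*Proof.* The bound in Theorem 4, divided by $\xi$, is $(1-\lambda^N)/(\mu+x(N))$. As $q\to0$ it tends to $1+p+\dots+p^{N-1}$. Choose $p$ close to $1$, then $q$ small, and then $c\ge1/(1-\lambda)$. Condition (12) holds as well. ∎

No policy can earn more than $N\xi$, the mean number of relevant sources. So the myopic policy collects almost all relevant information here, and the index policy collects at most a fraction $1/N$ of that amount.

## V. Numerical Results

The values below are evaluations of our formulas under the relaxed budget.

First take $N=15$ copies of source 1 in the example of [1]. Then $p=0.9$, $q=0.1$ and $c=1-0.7/1.25=0.44$. Equation (4) gives $w_c=0.1792$, which is below $W(2)\approx0.241$. By (9), $m^*=14/19$. For $M=3$, Theorem 2(2) applies with $L=24$, and the agent keeps more than 99% of the optimal reward. Strategic availability does almost no harm in this case.

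Next take $N=100$, $\xi=0.1$, $\lambda=0.99$ and $c\ge99$. Then $15<\tau_c<16$, so $0.150<m^*\le\bar m<0.155$.

| $M$ | Reward with open sources | Reward in any pure equilibrium |
|---|---|---|
| 10 | 8.11 | at least 7.7 |
| 15 | 9.35 | at least 8.3 |
| 16 | 9.44 | 1.6 |
| 50 | 9.94 | 5.0 |

The sixteenth contact costs the agent more than four fifths of its reward. Fifty contacts yield less than ten.

## VI. Concluding Remarks

We let the sources of a constrained restless bandit choose their availability. When attention is scarce, competition among them costs the agent at most half of its reward, and often far less. When attention is plentiful and unavailable sources are expensive, competition removes the whole benefit of adaptive sampling. The index policy is exposed because it takes future availability into account, and an agent can do better by committing to a smaller budget or to the myopic policy.

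Several cases remain open. Theorem 2 does not determine all equilibria for $m^*\le m\le\bar m$, nor the mixed equilibria for $m<m^*$. Theorem 4 covers only $M=1$ and small $q$, and it does not assert uniqueness. Discounted rewards, non-identical sources and rules with longer memory are also not treated here.
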